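# The branching ratio of Hawkes processes estimated by ordinary least squares with arbitrary decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinary least squares fits a Hawkes kernel by a sum of exponentials whose decay rates are fixed beforehand, and each exponential can be read as a trader type. We ask what the regression estimates when these rates are wrong. For every completely monotone kernel with branching ratio $\rho$, we give an exact formula for the limit of the estimated branching ratio. The bias follows a parity rule: it is positive when each true rate has an odd number of fitted rates below it, and negative when these numbers are all even. For any number of fitted rates, the limit ranges exactly over $(0,2\rho-\rho^2)$. We compute the worst relative bias and show that Zolotarev points minimize it. We also obtain bounds for binned counts and for kernels that are not completely monotone. Finally, $n$ positive coefficients certify exactly $\lceil n/2\rceil$ trader types.

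**Keywords:** Branching ratio; Hankel operator; Hawkes processes; Misspecification; Ordinary least squares; Trader types.

## 1 Introduction

Events that cluster in time are commonly modeled by the self-exciting process of Hawkes (1971). This is a simple point process $N$ with intensity
$$\lambda_t=\nu+\int_{(-\infty,t)}h(t-s)\,dN_s .$$
Here, $\nu>0$ is the baseline and $h\ge0$ is the kernel. The branching ratio $\rho=\int_0^\infty h(t)\,dt$ is the share of events that are triggered by earlier events.

The model is used in seismology (see Ogata (1988)), genomics (see Reynaud-Bouret and Schbath (2010)) and financial econometrics (see Bowsher (2007)). In finance, $\rho$ measures how endogenous the market is, and its value is disputed. Exponential kernels give subcritical estimates (see Filimonov and Sornette (2012)), while power laws give estimates near one (see Hardiman et al. (2013)).

Poignard and Potiron (2026) fit the kernel $\sum_{k=1}^n\alpha_ke^{-b_kt}$ by ordinary least squares and interpret each term as a trader type. They report three types in stock trades. The fit is linear because the decay rates $b_k$ are supplied from outside, as in Bacry et al. (2020). Their theory takes these rates to be correct, and their application obtains them from a separate likelihood fit.

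In this paper, we ask what the regression says about the branching ratio and the number of types when the supplied rates are arbitrary. The branching ratio turns out to depend on them only through the function
$$B(x)=\prod_{k=1}^n\frac{b_k-x}{b_k+x}\tag{1.1}$$
evaluated at the true rates, and the dependence is monotone.

Filimonov and Sornette (2015) study kernel misspecification by simulation. The closest work is Herrera-Marín (2026, Section 5), who describes exponential fits to completely monotone kernels through a weighted $L^2$ problem. He notes that this norm does not control the branching ratio, and he evaluates the bias numerically. Jung and Lee (2026) compute the bias caused by an omitted signal when the fitted kernel is unrestricted. In linear prediction with fixed poles, products such as (1.1) are known to govern mean square errors (see Dewilde and Dym (1981) and Heuberger et al. (2005)). We know of no earlier result on the sign, the range or the exact worst case of the bias in $\rho$.

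Our method is to write the bias as a ratio of two determinants of a Hankel operator (see Theorem 4.1). This identity is related to that of Geronimo and Case (1979) and Borodin and Okounkov (2000). Their identity was extended to fixed poles by Böttcher (2013), and it involves the product of the two determinants. The separate factors appear in Dyson (1976) and Basor and Ehrhardt (2009). We prove our identity directly, and then use the fact that the operator is monotone in $B$.

This gives the parity rule and the range (see Theorem 4.2) and the minimax rates (see Theorem 4.3). We then treat binned counts (see Theorem 4.4), general kernels (see Theorem 4.5) and the number of types (see Theorem 4.6).

Section 2 describes the model and Section 3 defines the estimators. The theorems are in Section 4, and their practical use is discussed in Section 5. Section 6 concludes. Appendix A contains the proofs.

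## 2 Setting: Hawkes processes with a mixture of trader types

In this section, we describe the process that generates the data. Throughout, $N$ is the stationary Hawkes process on $\mathbb R$ with baseline $\nu>0$, kernel $h\ge0$ and branching ratio $\rho\in(0,1)$. Its mean intensity is $\Lambda=\nu/(1-\rho)$.

We write $\mathcal Lg(s)=\int_0^\infty e^{-st}g(t)\,dt$ and
$$a(s)=1-\mathcal Lh(s).$$
On the closed right half-plane we have $|1-a|\le\rho$, so $a$ has no zero there.

We use the following standard facts (see Hawkes (1971), Hawkes and Oakes (1974) and Daley and Vere-Jones (2003, 2008)). The process $N$ is a Poisson cluster process and is mixing. Its covariance measure is $\Lambda(\delta_0+c(t)\,dt)$, where
$$c=R+\check R+R*\check R,\qquad R=\sum_{k\ge1}h^{*k},\qquad \check R(t)=R(-t).\tag{2.1}$$
The Fourier transform of $\delta_0+c$ is $f(\omega)=|a(i\omega)|^{-2}\ge1/4$.

Most of our results assume that the market is a mixture of exponential trader types.

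**Condition 1.** There is a positive measure $\mu$ on $(0,\infty)$, of total mass $\rho$, such that $h(t)=\int xe^{-xt}\mu(dx)$.

The measure $\mu$ distributes the branching ratio over the true decay rates. We say that the process has *$m$ types* if $\mu$ consists of exactly $m$ atoms. This is the model of Poignard and Potiron (2026). By Bernstein's theorem, Condition 1 holds exactly when $h$ is completely monotone. It therefore also covers the power laws proportional to $(1+t)^{-1-\epsilon}$.

## 3 Estimation based on ordinary least squares with given decay rates

This section defines the estimators for exact event times and for binned counts. We observe $N$ on $(0,T]$ and write $N_T$ for the number of events.

A *design* is a vector $b\in(0,\infty)^n$ of rates, which need not be related to $\mu$. Rates may be repeated. We set $g_k(t)=t^je^{-b_kt}$, where $j$ is the number of indices $l<k$ with $b_l=b_k$. A design is *paired* if each of its rates occurs an even number of times.

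For exact event times, which we label $\Delta=0$, the regressors are $X_{t,k}=\int_{(0,t)}g_k(t-s)\,dN_s$. The estimator $(\widehat\nu,\widehat\alpha)$ minimizes
$$\int_0^T(\nu_0+\alpha'X_t)^2\,dt-2\int_0^T(\nu_0+\alpha'X_t)\,dN_t$$
over $(\nu_0,\alpha)\in\mathbb R^{n+1}$. This is the contrast of Reynaud-Bouret and Schbath (2010).

For a time increment $\Delta>0$, we set $y_t=N(((t-1)\Delta,t\Delta])$. We obtain $(\widehat\nu,\widehat\alpha)$ by regressing $y_t/\Delta$ on a constant and the variables $\sum_{1\le s<t}g_k((t-s)\Delta)\,y_s$. This is the regression implemented in Section 5 of Poignard and Potiron (2026), without their parameter constraints. We return to sign constraints in Section 5.

In both cases, the estimated branching ratio is the share of events not attributed to the baseline,
$$\widehat\rho=1-\widehat\nu\,T/N_T .$$
By Lemma A.1, it converges almost surely as $T\to\infty$. We denote its limit by $\rho_b$ when $\Delta=0$ and by $\rho_{b,\Delta}$ when $\Delta>0$. For distinct rates, $\rho_b$ is also the limit of $\sum_k\widehat\alpha_k/b_k$.

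For $\Delta>0$, we also consider a corrected estimator. Let $\widehat u_t$ be $y_t$ minus its fitted value, and set
$$\widehat\sigma^2=\frac{\sum_t\widehat u_t^{\,2}}{\sum_ty_t},\qquad \widetilde\rho=1-\frac{1-\widehat\rho}{\widehat\sigma}.$$
We denote the limit of $\widetilde\rho$ by $\widetilde\rho_{b,\Delta}$. The correction follows the idea of autoregressive spectral estimation (see Berk (1974)).

With no regressor but the constant, $\widetilde\rho$ is the estimator of Hardiman and Bouchaud (2014). Its limit is then
$$\rho^{HB}_\Delta=1-\gamma_0^{-1/2},\qquad\text{where }\ \gamma_j=\operatorname{Cov}(y_0,y_j)/(\Lambda\Delta).$$

## 4 Asymptotic theorems

In this section, we first compute $\rho_b$ and derive its sign, range and worst case. We then turn to binned counts, general kernels and the number of types.

For a bounded real Borel function $\varphi$ on $(0,\infty)$, let $H_\varphi$ be the operator on $L^2(0,\infty)$ with kernel
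$$H_\varphi(t,u)=\int\frac{\varphi(x)}{a(x)}\,xe^{-x(t+u)}\,\mu(dx).$$
It is self-adjoint and of trace class, and $H_\varphi\ge0$ when $\varphi\ge0$. The first theorem gives the limit of the estimator. Its proof solves the normal equations explicitly.

**Theorem 4.1 (Exact limit).** *Assume Condition 1. For every design, $\|H_B\|\le\rho$ and*
$$1-\rho_b=(1-\rho)\,\frac{\det(I+H_B)}{\det(I-H_B)}.\tag{4.1}$$

For one true type with rate $x$, the formula reads
$$1-\rho_b=(1-\rho)\,\frac{2-\rho+\rho B(x)}{2-\rho-\rho B(x)}.\tag{4.2}$$

Let $n_b(x)$ be the number of indices $k$ with $b_k<x$. Away from the fitted rates, $B(x)$ has the sign $(-1)^{n_b(x)}$. The next theorem follows because the right side of (4.1) increases with $B$.

**Theorem 4.2 (Parity rule and range).** *Assume Condition 1.*

*(a) If $n_b(x)$ is even for $\mu$-almost every $x\notin\{b_1,\dots,b_n\}$, then $\rho_b\le\rho$. If it is odd for $\mu$-almost every such $x$, then $\rho_b\ge\rho$. Both inequalities are strict unless $\mu$ is carried by $\{b_1,\dots,b_n\}$.*

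*(b) For every $n\ge1$, we have $\{\rho_b:b\in(0,\infty)^n\}=(0,\,2\rho-\rho^2)$.*

*(c) As $\max_kb_k\to0$, the limit $\rho_b$ tends to $0$ if $n$ is even and to $2\rho-\rho^2$ if $n$ is odd.*

By (a), a paired design never overestimates $\rho$ in the limit. By (b), every design gives the lower bound $\rho>1-\sqrt{1-\rho_b}$. By (c), adding one type to a design that is too slow moves the estimate from one end of its range to the other.

We next compute the worst bias over a set of possible true rates. Let $\mathcal M(E)$ be the class of processes that satisfy Condition 1 with $\mu$ carried by the nonempty Borel set $E$. Their branching ratio may be anywhere in $(0,1)$.

**Theorem 4.3 (Worst bias and minimax design).**

*(a) For every design,*
$$\sup_{\mathcal M(E)}\frac{|\rho_b-\rho|}{\rho}=\sup_{x\in E}|B(x)|.$$

*(b) Let $E=[x_-,x_+]$ with $0<x_-<x_+<\infty$. Among designs of size $n$, this supremum is minimized by*
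$$b_k=x_+\operatorname{dn}\Big(\frac{2k-1}{2n}K(\kappa),\kappa\Big),\qquad\kappa=\sqrt{1-x_-^2/x_+^2}.\tag{4.3}$$
*Here, $\operatorname{dn}$ is the Jacobi elliptic function and $K$ is the complete elliptic integral of the first kind. The minimum $\eta_n$ satisfies*
$$\eta_n\le2\exp\Big(-\frac{\pi^2n}{2\log(4x_+/x_-)}\Big).$$

*(c) Given an infinite sequence of rates, $\rho_{(b_1,\dots,b_n)}\to\rho$ for every process satisfying Condition 1 if and only if $\sum_kb_k/(1+b_k^2)=\infty$.*

The bound in (a) does not deteriorate near criticality, although the variances of the regressors diverge there.

We now consider binned counts. The proof uses a discrete version of (4.1) with two Hankel operators.

**Theorem 4.4 (Binned counts).** *Assume Condition 1, and let $\Delta>0$.*

*(a) For every design, $0\le\rho_{b,\Delta}\le2\rho-\rho^2$. Moreover, $\rho_{b,\Delta}\to0$ as $\Delta\to\infty$, uniformly over all designs.*

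*(b) For every design,*
$$\Big|\log\frac{1-\widetilde\rho_{b,\Delta}}{1-\rho}\Big|\le\log\frac{1-\rho^{HB}_\Delta}{1-\rho}.$$

*(c) For every paired design, $\rho_{b,\Delta}\le\widetilde\rho_{b,\Delta}\le\rho$.*

*(d) If the process has finitely many types and $\sum_k(1-e^{-b_k\Delta})=\infty$, then $\widetilde\rho_{(b_1,\dots,b_n),\Delta}\to\rho$.*

By (b), the corrected estimator is never more biased, on this logarithmic scale, than the Hardiman–Bouchaud estimator with the same bins.

Poignard and Potiron (2026) state consistency for every fixed $\Delta$. Part (a) shows that this fails for the binned regression: for large $\Delta$, the limit of $\widehat\nu$ is close to $\Lambda$ rather than $\nu$, even with the correct rates. This agrees with their simulations, where the error grows with $\Delta$. For a correctly specified kernel, Cheysson and Lang (2022) give a consistent estimator at fixed $\Delta$.

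The next theorem drops Condition 1. Its proof is independent of (4.1) and relies on an interlacing of eigenvalues.

**Theorem 4.5 (General kernels).** *Let $h\ge0$ be bounded, with $\rho<1$. Let $\mathcal V$ be the total variation of $\omega\mapsto\log|a(i\omega)|$ on $[0,\infty)$. For every design, $\rho_b<1$ and*
$$\Big|\log\frac{1-\rho_b}{1-\rho}\Big|\le\mathcal V.$$

For example, $\mathcal V$ is finite whenever $\mathcal Lh$ is rational, which includes humped kernels. For a process with finitely many types, $f$ is decreasing by Lemma A.2, so $\mathcal V=-\log(1-\rho)$. Theorem 4.2(b) then shows that the bound is sharp.

Finally, we ask how many types are certified by positive coefficients. The proof uses Gauss quadrature.

**Theorem 4.6 (Number of trader types).** *Let $\Delta=0$ and let $b_1,\dots,b_n$ be distinct. Fix $\nu^\circ>0$ and $\alpha^\circ_1,\dots,\alpha^\circ_n>0$ with $\sum_k\alpha^\circ_k/b_k<1$. Among the processes satisfying Condition 1 for which $(\widehat\nu,\widehat\alpha)\to(\nu^\circ,\alpha^\circ)$, the smallest number of types is $\lceil n/2\rceil$.*

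Thus every admissible fit with three positive coefficients is the exact limit produced by some market with two types. A test showing that the three coefficients differ cannot exclude this market. Evidence for a third type must come from elsewhere, for instance from the likelihood fit of the rates.

## 5 Practical implementation

In this section, we illustrate the size of the bias and discuss the choice of the design. All statements concern limits with $\Delta=0$.

The average rates reported for Apple by Poignard and Potiron (2026, Table 2) are about $106.7$, $2692$ and $96160$ per second. Suppose that this design is applied to a market with one type and $\rho=0.7$. Formula (4.2) gives the following values.

| True rate $x$ | $n_b(x)$ | $B(x)$ | $\rho_b$ |
|---|---|---|---|
| 536 | 1 | $-0.44$ | 0.82 |
| 16000 | 2 | $0.50$ | 0.48 |

These values show the sensitivity of the design. They are not estimates of the bias in the Apple data.

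If the true rates are only known to lie in $[10^2,10^5]$, Theorem 4.3 gives $\eta_3<0.34$, $\eta_6<0.06$ and $\eta_9<0.01$. One linear regression with the nine rates (4.3) therefore has a relative bias below one percent, whatever the number of true types. No likelihood step is needed.

The parity rule also gives a bracket. A paired design yields a lower bound on $\rho$. If the true rates are at least $x_-$, appending the single rate $x_-$ yields an upper bound. If they lie in $[x_-,x_+]$ and each rate (4.3) is used twice, the bracket has width at most $2\eta_n^2\rho$.

Theorems 4.2(a) and 4.3 require that negative coefficients be allowed. Suppose instead that we impose $\alpha\ge0$. The estimator then converges to the constrained minimizer of a strictly convex quadratic. This minimizer is the unconstrained limit for the rates that receive a positive coefficient, provided the rates are distinct. There is at least one such rate because $\mathcal Lc(b_k)>0$. Hence the limiting branching ratio still lies in $(0,2\rho-\rho^2)$.

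Finally, the rates may be estimated. By Lemma A.1(iii), if they converge almost surely to distinct positive limits, the theorems apply to the limiting design.

## 6 Conclusion

We have computed the limit of the least squares branching ratio for arbitrary decay rates. This gave a parity rule for the bias, its exact range and a minimax design. We also found that positive coefficients certify only half as many types as were fitted, rounded up. We have not studied the sampling variance, which also matters for the choice of $n$. We leave open whether the range $(0,2\rho-\rho^2)$ holds for every nonnegative kernel.

## References

Bacry, E., Bompaire, M., Gaïffas, S. and Muzy, J.-F. (2020). Sparse and low-rank multivariate Hawkes processes. *J. Mach. Learn. Res.* 21.

Basor, E. and Ehrhardt, T. (2009). Determinant computations for some classes of Toeplitz–Hankel matrices. *Oper. Matrices* 3.

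Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38.

Berk, K. (1974). Consistent autoregressive spectral estimates. *Ann. Statist.* 2.

Borodin, A. and Okounkov, A. (2000). A Fredholm determinant formula for Toeplitz determinants. *Integral Equations Operator Theory* 37.

Böttcher, A. (2013). Borodin–Okounkov and Szegő for Toeplitz operators on model spaces. arXiv:1307.0329.

Bowsher, C. (2007). Modelling security market events in continuous time. *J. Econometrics* 141.

Byrnes, C., Georgiou, T. and Lindquist, A. (2000). A new approach to spectral estimation: a tunable high-resolution spectral estimator. *IEEE Trans. Signal Process.* 48.

Cheysson, F. and Lang, G. (2022). Spectral estimation of Hawkes processes from count data. *Ann. Statist.* 50.

Daley, D. and Vere-Jones, D. (2003, 2008). *An Introduction to the Theory of Point Processes*, Vols. I and II. Springer.

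Dewilde, P. and Dym, H. (1981). Schur recursions, error formulas, and convergence of rational estimators for stationary stochastic sequences. *IEEE Trans. Inform. Theory* 27.

Dyson, F. (1976). Fredholm determinants and inverse scattering problems. *Comm. Math. Phys.* 47.

Filimonov, V. and Sornette, D. (2012). Quantifying reflexivity in financial markets. *Phys. Rev. E* 85.

Filimonov, V. and Sornette, D. (2015). Apparent criticality and calibration issues in the Hawkes self-excited point process model. *Quant. Finance* 15.

Geronimo, J. and Case, K. (1979). Scattering theory and polynomials orthogonal on the unit circle. *J. Math. Phys.* 20.

Hardiman, S., Bercot, N. and Bouchaud, J.-P. (2013). Critical reflexivity in financial markets: a Hawkes process analysis. *Eur. Phys. J. B* 86.

Hardiman, S. and Bouchaud, J.-P. (2014). Branching-ratio approximation for the self-exciting Hawkes process. *Phys. Rev. E* 90.

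Hawkes, A. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58.

Hawkes, A. and Oakes, D. (1974). A cluster process representation of a self-exciting process. *J. Appl. Probab.* 11.

Herrera-Marín, M. (2026). Minimax and adaptive inference for branching ratios under long memory. arXiv:2609.38267.

Heuberger, P., Van den Hof, P. and Wahlberg, B., eds. (2005). *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer.

Jung, J. and Lee, K. (2026). Common signals, spurious cross-excitation, and identification in multivariate Hawkes processes. arXiv:2610.19428.

Ogata, Y. (1988). Statistical models for earthquake occurrences and residual analysis for point processes. *J. Amer. Statist. Assoc.* 83.

Poignard, B. and Potiron, Y. (2026). Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696.

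Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.* 38.

# Appendices

## A Proofs

We first reduce the limits to deterministic normal equations. We then solve these equations for finitely many types and pass to general $\mu$ by approximation.

We set $Q(s)=\prod_k(s+b_k)$, so that $B(s)=Q(-s)/Q(s)$. The span $\mathcal G$ of the $g_k$, extended by zero to $t<0$, consists of the functions with Laplace transform $q/Q$, where $q$ is a real polynomial with $\deg q<n$.

For $\Delta>0$, we set $r_k=e^{-b_k\Delta}$ and $f_\Delta(z)=\sum_{j\in\mathbb Z}\gamma_jz^j$. We let $\mathcal K$ be the space of functions $p(z)/\prod_k(1-r_kz)$, where $p$ is a real polynomial with $\deg p\le n$. The unit circle carries its normalized Lebesgue measure.

We allow the empty design $n=0$, for which $B=1$ and $\rho_b=0$.

**Lemma A.1 (Normal equations).** *For every kernel $h\ge0$ with $\rho<1$, the estimators converge almost surely.*

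*(i) For $\Delta=0$, the limiting kernel is the unique $g\in\mathcal G$ with*
$$\int_0^\infty\psi\,(c-g-c*g)\,dt=0\quad\text{for all }\psi\in\mathcal G.\tag{A.1}$$
*With $A=1-\mathcal Lg$, we have $1-\rho_b=A(0)$. If $h$ is bounded, (A.1) is equivalent to*
$$\int_{\mathbb R}\big(A(i\omega)f(\omega)-1\big)\frac{q(-i\omega)}{Q(-i\omega)}\,d\omega=0\quad\text{whenever }\deg q<n.\tag{A.2}$$

*(ii) For $\Delta>0$, there is a unique $A\in\mathcal K$ with $A(0)=1$ such that $Af_\Delta$ is orthogonal on the circle to every $\psi\in\mathcal K$ with $\psi(0)=0$. We have $1-\rho_{b,\Delta}=A(1)$ and $\widehat\sigma^2\to\sigma^2=\langle Af_\Delta,A\rangle$.*

*(iii) These limits are continuous in $h\in L^1$. They are unchanged if distinct rates are replaced by estimators that converge to them almost surely.*

*Proof.* Let $\overline X_t$ be the regressors computed from the whole past, and fix $0<\epsilon<\min_kb_k$. Since $g_k(t)\le Ce^{-\epsilon t}$, we have
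$$|\overline X_{t,k}-X_{t,k}|\le Ce^{-\epsilon t}\int_{(-\infty,0]}e^{\epsilon s}\,dN_s.$$
The integral is almost surely finite, so we may replace $X$ by $\overline X$ in every time average.

By the ergodic theorem, these averages converge to their expectations. We have
$$\mathbb E\overline X_{0,k}=\Lambda\!\int\! g_k,\qquad \operatorname{Cov}(\overline X_{0,j},\overline X_{0,k})=\Lambda\!\int\! g_j(g_k+c*g_k),$$
$$\mathbb E\int_0^1\overline X_{t,k}\,dN_t=\Lambda^2\!\int\! g_k+\Lambda\!\int\! g_kc .$$
The covariance matrix is positive definite because $f\ge1/4$. Hence the estimator converges. The equation for the intercept gives $\widehat\nu\to\Lambda(1-\int g)$, and the other equations give (A.1).

If $h$ is bounded, then $c\in L^2$. The Fourier transform of $c-g-c*g$ is $Af-1$, so Parseval's identity gives (A.2).

For (ii), the shift by $\Delta$ is ergodic because $N$ is mixing. The generating functions of the sequences $(g_k(j\Delta))_{j\ge1}$ span $\{\psi\in\mathcal K:\psi(0)=0\}$. Two filtered versions of $y$, with generating functions $A$ and $\psi$, have covariance $\Lambda\Delta\langle Af_\Delta,\psi\rangle$. The argument above then applies, with $A$ the filter that produces the residual.

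For (iii), formula (2.1) shows that $c\in L^1$ depends continuously on $h\in L^1$. So does $(\gamma_j)\in\ell^1$, because
$$\gamma_j=\mathbf 1_{\{j=0\}}+\int(1-|t/\Delta-j|)_+\,c(t)\,dt.\tag{A.3}$$
The coefficients of the normal equations are therefore continuous in $h$. Finally, for distinct rates, each time average is monotone in each $b_k$ and has a limit that is continuous in $b$. Enclosing the estimated rates between $b_k-\epsilon$ and $b_k+\epsilon$, and letting $\epsilon\to0$, proves the last claim. ∎

The next lemma is a classical spectral factorization.

**Lemma A.2.** *The functions $c$ of the processes with $m$ types are exactly the sums $\sum_{i=1}^mw_ie^{-\zeta_i|t|}$ with $w_i>0$ and distinct $\zeta_i>0$.*

*Proof.* Let $h(t)=\sum_j\beta_je^{-x_jt}$ with $\beta_j>0$. The function $a(s)=1-\sum_j\beta_j/(s+x_j)$ increases between its real poles, and $a(0)>0$. Hence
$$a(s)=\prod_{i=1}^m\frac{s+\zeta_i}{s+x_i},\qquad0<\zeta_1<x_1<\dots<\zeta_m<x_m.\tag{A.4}$$
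By this interlacing,
$$f(\omega)=\prod_i\frac{\omega^2+x_i^2}{\omega^2+\zeta_i^2}=1+\sum_i\frac{2w_i\zeta_i}{\omega^2+\zeta_i^2}$$
with all $w_i>0$. This gives the stated form of $c$.

Conversely, the last expression is increasing between its poles as a function of $-\omega^2$. Its zeros $x_i^2$ therefore interlace as in (A.4). The resulting function $a$ has negative residues and $0<a(0)<1$, so it comes from a kernel with $m$ types. ∎

We now solve the normal equations.

**Proof of Theorem 4.1.** *Step 1: the norm.* Suppose first that $h(t)=\sum_{j=1}^m\beta_je^{-x_jt}$. Write $e_x(t)=e^{-xt}$ and
$$C_{ij}=\frac1{x_i+x_j},\qquad D_\varphi=\operatorname{diag}\Big(\frac{\varphi(x_j)\beta_j}{a(x_j)}\Big).$$
Then $H_\varphi=\sum_j(D_\varphi)_{jj}\,e_{x_j}\otimes e_{x_j}$, and $C$ is the Gram matrix of the $e_{x_j}$. Hence $H_\varphi$ and $D_\varphi C$ have the same nonzero eigenvalues.

The matrix $D_1C$ has positive entries. For the positive vector $p_j=\beta_j/x_j$, we have $(Cp)_i=(a(x_i)-a(0))/x_i$. Therefore
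$$(D_1Cp)_i=\Big(1-\frac{a(0)}{a(x_i)}\Big)p_i\le\rho\,p_i.$$
So the spectral radius of $D_1C$ is at most $\rho$, and $\|H_1\|\le\rho$. If $|\varphi|\le1$, then $-H_1\le H_\varphi\le H_1$, which gives $\|H_\varphi\|\le\rho$.

*Step 2: a candidate solution.* Write $D=D_B=\operatorname{diag}(d_j)$. Since $I\pm DC$ are invertible, the system
$$u=DCv,\qquad v=D(\mathbf 1+Cu)\tag{A.5}$$
has a solution, and $u+v=(I-DC)^{-1}D\mathbf 1$. Define
$$U(s)=1+\sum_j\frac{u_j}{s+x_j},\qquad V(s)=\sum_j\frac{v_j}{s+x_j}.$$
Then (A.5) says that $u_j=d_jV(x_j)$ and $v_j=d_jU(x_j)$. We set
$$A(s)=a(s)U(-s)+B(s)a(-s)V(s).$$

In the closed right half-plane, $A$ can only have simple poles at the $x_j$. Its residue there is $-a(x_j)u_j+B(x_j)\beta_jV(x_j)=0$. Since $B(s)B(-s)=1$, we also have
$$B(s)A(-s)=B(s)a(-s)U(s)+a(s)V(-s).$$
The residue of this function at $x_j$ is $B(x_j)\beta_jU(x_j)-a(x_j)v_j=0$, so it has no pole in the closed right half-plane either. Hence $QA$ is a polynomial. As $A(\infty)=1$, we conclude that $A=1-\mathcal Lg$ for some $g\in\mathcal G$.

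*Step 3: the normal equations.* For $s=i\omega$, we have $f=1/(a(s)a(-s))$. The integrand in (A.2) therefore equals
$$\Big(\frac{U(-s)}{a(-s)}-1\Big)\frac{q(-s)}{Q(-s)}+\frac{V(s)}{a(s)}\,\frac{q(-s)}{Q(s)}.$$
The first term is analytic in the closed left half-plane, and the second in the closed right half-plane. Both are $O(|s|^{-2})$, so both integrate to zero. Thus $A$ is the function of Lemma A.1(i).

*Step 4: the value at zero.* Let $\ell_j=1/x_j$. By the matrix determinant lemma,
$$\frac{A(0)}{a(0)}=U(0)+V(0)=1+\ell'(I-DC)^{-1}D\mathbf 1=\frac{\det(I+D(\mathbf 1\ell'-C))}{\det(I-DC)}.\tag{A.6}$$
We have $(\mathbf 1\ell'-C)_{ij}=x_iC_{ij}/x_j$. A diagonal conjugation turns the numerator into $\det(I+DC)$. This proves (4.1) for finitely many types.

*Step 5: general $\mu$.* Choose Borel maps $\tau_J$ from $(0,\infty)$ to itself, each with finite range, such that $\tau_J(x)\to x$ for all $x$. Let $\mu_J$ be the image of $\mu$ under $\tau_J$. It has mass $\rho$. By dominated convergence, the corresponding kernels converge to $h$ in $L^1$, and $a_J(\tau_J(x))\to a(x)$.

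The operator $x\,e_x\otimes e_x$ has trace norm $1/2$ and is continuous in $x$ for this norm. Also, $a_J\ge1-\rho$ on $(0,\infty)$. By dominated convergence again, the operators $H_1$ and $H_B$ built from $\mu_J$ converge in trace norm to those built from $\mu$. The bound $\|H_1\|\le\rho$ passes to the limit. So does (4.1), by continuity of the determinant and Lemma A.1(iii). ∎

For $|\varphi|\le1$, we define
$$\Phi(\varphi)=\log\frac{\det(I+H_\varphi)}{\det(I-H_\varphi)}=2\operatorname{tr}\operatorname{artanh}H_\varphi .$$
Theorem 4.1 says that $1-\rho_b=(1-\rho)e^{\Phi(B)}$. The next lemma collects the properties of $\Phi$.

**Lemma A.3.** *Assume Condition 1. The functional $\Phi$ is odd, $\Phi(1)=-\log(1-\rho)$, and $\Phi(\eta)\le\eta\,\Phi(1)$ for every constant $\eta\in[0,1]$. If $-1\le\varphi\le\psi\le1$ holds $\mu$-almost everywhere, then*
$$\Phi(\psi)-\Phi(\varphi)\ge\int(\psi-\varphi)\,d\mu.\tag{A.7}$$
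*Finally, $\Phi$ is continuous under pointwise convergence.*

*Proof.* Oddness is clear. The value $\Phi(1)$ is (4.1) for the empty design. The eigenvalues of $H_1$ lie in $[0,\rho]$, where $\operatorname{artanh}$ is convex and vanishes at zero. This gives $\Phi(\eta)\le\eta\,\Phi(1)$.

Along the segment from $\varphi$ to $\psi$, the derivative of $\Phi$ is $2\operatorname{tr}[(I-H^2)^{-1}H_{\psi-\varphi}]$, where $H$ is the current operator. Since $(I-H^2)^{-1}\ge I$ and $H_{\psi-\varphi}\ge0$, this is at least
$$2\operatorname{tr}H_{\psi-\varphi}=\int\frac{\psi-\varphi}{a}\,d\mu\ge\int(\psi-\varphi)\,d\mu.$$
Continuity holds because the trace norm of $H_\varphi$ is at most $\frac1{2(1-\rho)}\int|\varphi|\,d\mu$. ∎

**Proof of Theorem 4.2.** In the even case of (a), we have $B\ge0$ almost everywhere. Then (A.7) gives $\Phi(B)\ge\int B\,d\mu$, which is positive unless $\mu$ is carried by the fitted rates. The odd case follows because $\Phi$ is odd.

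Since $|B|<1$ on $(0,\infty)$, inequality (A.7) gives $|\Phi(B)|<\Phi(1)$. This means $(1-\rho)^2<1-\rho_b<1$.

A factor of $B$ tends pointwise to $1$ as $b_k\to\infty$, and to $-1$ as $b_k\to0$. By continuity of $\Phi$, this proves (c). It also shows that both endpoints in (b) are approached: send all rates to infinity, or send one to zero and the others to infinity. The map $b\mapsto\Phi(B)$ is continuous on a connected set, so (b) follows. ∎

**Proof of Theorem 4.3.** Let $\eta=\sup_E|B|$. Lemma A.3 gives $|\Phi(B)|\le\Phi(\eta)\le-\eta\log(1-\rho)$. By Bernoulli's inequalities,
$$1-(1+\eta)\rho\le(1-\rho)^{1+\eta}\le1-\rho_b\le(1-\rho)^{1-\eta}\le1-(1-\eta)\rho.$$
Hence $|\rho_b-\rho|\le\eta\rho$. Conversely, take $\mu=\rho\,\delta_x$ with $x\in E$. Formula (4.2) gives $\rho_b/\rho\to1-B(x)$ as $\rho\to0$. This proves (a).

By (a), part (b) reduces to minimizing $\max_{[x_-,x_+]}|B|$. Zolotarev's theorem states that (4.3) solves this problem. The square of the minimum is the Zolotarev number $Z_n$ of the intervals $[-x_+,-x_-]$ and $[x_-,x_+]$, and
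$$Z_n\le4\exp\big(-\pi^2n/\log(4x_+/x_-)\big)$$
(see Beckermann and Townsend (2017, Section 3)). This proves (b).

For fixed $x$, the quantity $1-|b_k-x|/(b_k+x)$ lies between two positive multiples of $b_k/(1+b_k^2)$. If the series in (c) diverges, then $B\to0$ pointwise, so $\Phi(B)\to0$. If it converges, then $|B(x)|$ has a positive limit at any $x$ outside the sequence of rates. By (4.2), convergence fails for one type with that rate. ∎

**Proof of Theorem 4.4.** We first assume that the process has $m$ types.

*Step 1: factorization.* By Lemma A.2, $f\ge1$. Hence $\operatorname{Var}(\sum_tp_ty_t)\ge\Lambda\Delta\sum_tp_t^2$ for every finite sequence $(p_t)$, so $f_\Delta\ge1$ on the circle. By (A.3), $f_\Delta(1)=(1-\rho)^{-2}$ and
$$\gamma_j=\sum_{i=1}^m\widetilde w_i\,z_i^{\,j-1}\quad(j\ge1),\qquad z_i=e^{-\zeta_i\Delta},\quad\widetilde w_i>0.$$
So $f_\Delta$ is rational and has a spectral factorization
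$$f_\Delta(z)=\frac{\sigma_\infty^2}{a_\Delta(z)a_\Delta(1/z)}.$$
Here, $a_\Delta$ is real rational, has no zero or pole in the closed disk, and satisfies $a_\Delta(0)=1$. In particular, $a_\Delta>0$ on $[-1,1]$ and $a_\Delta(1)=\sigma_\infty(1-\rho)$.

We compare the coefficients of $z^j$, $j\ge1$, in $\sigma_\infty^2/a_\Delta(z)=f_\Delta(z)a_\Delta(1/z)$. This gives
$$\frac1{a_\Delta(1/z)}=1+\sum_i\frac{\sigma_\infty^{-2}\,\widetilde w_i\,a_\Delta(z_i)}{z-z_i}.$$
The right side decreases between its real poles, so it has $m$ simple real zeros $\xi_j$ at which its derivative is negative. They lie in $(-1,1)$ because $a_\Delta$ has no pole in the closed disk. Therefore
$$a_\Delta(1/z)=1-\sum_j\frac{\beta_j}{z-\xi_j}$$
for new constants $\beta_j>0$.

*Step 2: the operators.* In $\ell^2$, let $k_j=(\xi_j^{\,i})_{i\ge0}$, let $e_0$ be the first basis vector and let $S$ be the right shift. For $|\varphi|\le1$ on $(-1,1)$, set
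$$d_j=\frac{\varphi(\xi_j)\beta_j}{a_\Delta(\xi_j)},\qquad H=\sum_jd_j\,k_j\otimes k_j,\qquad\widetilde H=\sum_j\xi_jd_j\,k_j\otimes k_j .$$
Also set $D=\operatorname{diag}(d_j)$ and $C_{ij}=1/(1-\xi_i\xi_j)$.

For $\varphi=1$ and $p_j=\beta_j/(1-\xi_j)$, we have
$$(DCp)_i=\Big(1-\frac{a_\Delta(1)}{a_\Delta(\xi_i)}\Big)p_i<p_i.$$
As in the proof of Theorem 4.1, this gives $\|H\|<1$ for every $\varphi$. Since $\widetilde H=S^*H=HS$, we also have
$$\widetilde H^2=HSS^*H=H^2-He_0\otimes He_0\le H^2.\tag{A.8}$$

Define $\Phi_\Delta(\varphi)=\operatorname{tr}\operatorname{artanh}H+\operatorname{tr}\operatorname{artanh}\widetilde H$. Its derivative with respect to $d_j$ is
$$\langle k_j,(I-H^2)^{-1}k_j\rangle+\xi_j\langle k_j,(I-\widetilde H^2)^{-1}k_j\rangle.$$
This is positive by (A.8) and $|\xi_j|<1$. Thus $\Phi_\Delta$ is odd and increasing, even when some $\xi_j$ is negative.

*Step 3: the solution.* Take $\varphi=B_\Delta$, where $B_\Delta(z)=\prod_k(z-r_k)/(1-r_kz)$. Solve (A.5) with the present $D$ and $C$, and set
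$$U(z)=1+\sum_j\frac{u_j}{1-\xi_jz},\qquad V(z)=\sum_j\frac{v_j}{1-\xi_jz},$$
$$A(z)=a_\Delta(z)U(1/z)+zB_\Delta(z)a_\Delta(1/z)V(z).$$
Again $u_j=d_jV(\xi_j)$ and $v_j=d_jU(\xi_j)$. These relations cancel the residues at each $\xi_j$ of the two functions
$$\frac{A(z)-a_\Delta(z)}z=a_\Delta(z)\sum_j\frac{u_j}{z-\xi_j}+B_\Delta(z)a_\Delta(1/z)V(z),$$
$$B_\Delta(z)A(1/z)=a_\Delta(z)\sum_j\frac{v_j}{z-\xi_j}+B_\Delta(z)a_\Delta(1/z)U(z).$$
Both are therefore analytic in the closed disk. It follows that $A(0)=1$ and $A\in\mathcal K$.

Moreover,
$$\sigma_\infty^{-2}Af_\Delta=\frac{U(1/z)}{a_\Delta(1/z)}+zB_\Delta(z)\frac{V(z)}{a_\Delta(z)}.\tag{A.9}$$
Let $\psi\in\mathcal K$ with $\psi(0)=0$. The first term of (A.9) contains no positive power of $z$, so it is orthogonal to $\psi$. The second is orthogonal to $\psi$ because $B_\Delta(z)\psi(1/z)$ is analytic in the closed disk. Thus $A$ is the function of Lemma A.1(ii).

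*Step 4: the determinant formula.* We apply the computation (A.6) with $\ell_j=1/(1-\xi_j)$. Now $(\mathbf 1\ell'-C)_{ij}=(1-\xi_i)C_{ij}\xi_j/(1-\xi_j)$, and hence
$$\frac{A(1)}{a_\Delta(1)}=\frac{\det(I+\widetilde H)}{\det(I-H)}.$$
By orthogonality and (A.9), $\sigma^2=\langle Af_\Delta,1\rangle=\sigma_\infty^2U(0)$.

Identify $U$ and $V$ with their sequences of Taylor coefficients. Then $U=e_0+HV$ and $V=HU$, so $U=(I-H^2)^{-1}e_0$. The determinant lemma and (A.8) give
$$U(0)=1+\langle He_0,(I-H^2)^{-1}He_0\rangle=\frac{\det(I-\widetilde H^2)}{\det(I-H^2)}.$$
Combining these identities, we obtain
$$1-\widetilde\rho_{b,\Delta}=\frac{A(1)}\sigma=(1-\rho)\,e^{\Phi_\Delta(B_\Delta)}.\tag{A.10}$$

*Step 5: conclusion.* For the empty design, (A.10) reads $\gamma_0^{-1/2}=(1-\rho)e^{\Phi_\Delta(1)}$. Since $|\Phi_\Delta(B_\Delta)|\le\Phi_\Delta(1)$, we get (b). Equivalently,
$$\sigma\,\gamma_0^{1/2}(1-\rho)^2\le1-\rho_{b,\Delta}\le\sigma\,\gamma_0^{-1/2}.\tag{A.11}$$
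We have $\sigma^2\le\gamma_0$ by least squares, and $\sigma^2\ge\min f_\Delta\ge1$ because $A(0)=1$. This gives the bounds in (a).

For a paired design, $B_\Delta\ge0$ on $(-1,1)$. Then (A.10) and $\sigma\ge1$ give (c). Under the assumption of (d), the Blaschke products $B_\Delta$ tend to zero at each $\xi_j$, which proves (d).

All the inequalities above extend to general $\mu$ through the measures $\mu_J$ and Lemma A.1(iii).

Finally, (A.3) shows that $\gamma_j\ge0$ and that $\gamma_0\to(1-\rho)^{-2}$ as $\Delta\to\infty$. The first fact gives
$$\sigma^2\ge\min f_\Delta\ge\gamma_0-\sum_{j\ne0}\gamma_j=2\gamma_0-(1-\rho)^{-2}.$$
Hence the left side of (A.11) tends to one uniformly over designs. This completes (a). ∎

**Proof of Theorem 4.5.** *Step 1: a ratio of Gram determinants.* Write $A=P/Q$, where $P$ is monic of degree $n$. Let $\mathcal E$ and $\mathcal O$ be the spaces of even and odd real polynomials in $\omega$ of degree less than $n$. Let $\Gamma_e(f)$ and $\Gamma_o(f)$ be the Gram determinants of their monomial bases for the weight $f/|Q(i\omega)|^2$ on $(0,\infty)$. An empty determinant equals one.

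With $M_j=\int_0^\infty\omega^{2j}f|Q|^{-2}d\omega$, we have
$$\Gamma_e(f)=\det(M_{j+l})_{0\le j,l<\lceil n/2\rceil},\qquad\Gamma_o(f)=\det(M_{j+l+1})_{0\le j,l<\lfloor n/2\rfloor}.$$
Write $\operatorname{Re}P(i\omega)=\sum_{l\le n/2}p_l\,\omega^{2l}$. The real part of (A.2) with $q(s)=s^{2j}$ gives
$$\sum_lp_lM_{j+l}=\frac12\int_{\mathbb R}\operatorname{Re}\frac{\omega^{2j}}{Q(i\omega)}\,d\omega,\qquad0\le2j<n.$$
The right side does not depend on $f$, and it vanishes for $2j\le n-2$ by Cauchy's theorem.

If $n$ is even, all right sides vanish and $p_{n/2}=(-1)^{n/2}$ is known. If $n$ is odd, only the last right side can be nonzero. In both cases, Cramer's rule shows that $p_0=P(0)$ equals $\Gamma_o(f)/\Gamma_e(f)$ times a constant that does not depend on $f$. For $f=1$, the solution is $P=Q$. Therefore
$$1-\rho_b=\frac{\Gamma_o(f)/\Gamma_e(f)}{\Gamma_o(1)/\Gamma_e(1)}>0.\tag{A.12}$$

*Step 2: interlacing.* Fix $t\in[0,1]$ and $u>0$, and let $W=f^t/|Q|^2$. Consider the Rayleigh quotient
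$$\mathcal R(p)=\int_0^up^2W\Big/\int_0^\infty p^2W.$$
Let $\theta^e_1\ge\theta^e_2\ge\cdots$ and $\theta^o_1\ge\theta^o_2\ge\cdots$ be its eigenvalues on $\mathcal E$ and $\mathcal O$.

If $p(0)=0$, then $\mathcal R(p/\omega)\ge\mathcal R(p)$, because $\omega^{-2}$ is decreasing. Division by $\omega$ maps $\mathcal O$ injectively into $\mathcal E$. It also maps the hyperplane $\{p\in\mathcal E:p(0)=0\}$ injectively into $\mathcal O$. The Courant–Fischer theorem then gives
$$1\ge\theta^e_1\ge\theta^o_1\ge\theta^e_2\ge\theta_2^o\ge\dots\ge0.$$
Hence $G_t(u)=\sum_i\theta^e_i-\sum_i\theta^o_i$ lies in $[0,1]$.

*Step 3: interpolation.* Let $K^e_t$ be $W$ times the sum of the squares of an orthonormal basis of $\mathcal E$. Define $K^o_t$ in the same way. Taking traces gives $G_t(u)=\int_0^u(K^e_t-K^o_t)\,d\omega$.

We may assume that $\mathcal V<\infty$. The function $\log f$ is continuous, vanishes at infinity and has total variation $2\mathcal V$. Jacobi's formula and Fubini's theorem give
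$$\frac d{dt}\log\frac{\Gamma_o(f^t)}{\Gamma_e(f^t)}=\int_0^\infty(K^o_t-K^e_t)\log f\,d\omega=\int_0^\infty G_t\,d(\log f).$$
Also, $\log(1-\rho)=-\frac12\log f(0)=\frac12\int_0^\infty d(\log f)$. By (A.12),
$$\log\frac{1-\rho_b}{1-\rho}=\int_0^1\!\!\int_0^\infty\Big(G_t-\frac12\Big)\,d(\log f)\,dt.$$
Since $|G_t-\frac12|\le\frac12$, the right side is at most $\mathcal V$ in absolute value. ∎

The last proof uses the fact that the covariances of first-order filters depend only on values of $\mathcal Lc$ at their rates. This observation underlies the spectral estimator of Byrnes et al. (2000).

**Proof of Theorem 4.6.** *Step 1: the processes with the given limit.* Let $F_k=1+2\mathcal Lc(b_k)$. Direct integration turns (A.1) into
$$\sum_k\alpha_k\frac{F_j+F_k}{b_j+b_k}=F_j-1,\qquad j=1,\dots,n.\tag{A.13}$$
Thus $F$ determines the limit $\alpha$.

Let $N^\circ$ be the process with baseline $\nu^\circ$ and kernel $\sum_k\alpha^\circ_ke^{-b_kt}$. Its limit is $(\nu^\circ,\alpha^\circ)$, since $D=0$ and $A=a$ in the proof of Theorem 4.1.

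For $\alpha=\alpha^\circ$, the system (A.13) can be written as
$$(I-D_1C)(\alpha^\circ_kF_k)_k=D_1\mathbf 1,$$
where $D_1$ and $C$ are the matrices of $N^\circ$. The matrix $I-D_1C$ is invertible, so $\alpha^\circ$ determines $F$. Hence a process has the limit $(\nu^\circ,\alpha^\circ)$ exactly when it shares $\Lambda$ and the values $\mathcal Lc(b_1),\dots,\mathcal Lc(b_n)$ with $N^\circ$. The value of $\Lambda$ can always be matched by choosing $\nu$.

By Lemma A.2, the kernels with $m$ types correspond to the positive measures $w$ on $(0,\infty)$ with $m$ atoms, through $\mathcal Lc(s)=\int(s+\zeta)^{-1}w(d\zeta)$. The measure $w^\circ$ of $N^\circ$ has $n$ atoms. By partial fractions, the matching condition is
$$\int\frac{q}{Q}\,dw=\int\frac{q}{Q}\,dw^\circ\quad\text{whenever }\deg q<n.\tag{A.14}$$

*Step 2: the lower bound.* Suppose that $w$ has atoms $\zeta_1,\dots,\zeta_m$ with $2m<n$. Take $q(\zeta)=\prod_i(\zeta-\zeta_i)^2$. The left side of (A.14) is zero. The right side is positive, because $w^\circ$ has more than $m$ atoms. So (A.14) forces $m\ge\lceil n/2\rceil$.

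*Step 3: attainment.* Let $m=\lceil n/2\rceil$, and take the $m$-point Gauss quadrature rule of the measure $w^\circ/Q$. Its weights are positive, and its nodes are distinct and lie in the convex hull of the support of $w^\circ$. It is exact up to degree $2m-1\ge n-1$. Multiplying each weight by the value of $Q$ at its node gives a measure $w$ with $m$ atoms that satisfies (A.14). Lemma A.2 provides the corresponding process. ∎
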